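# The State-Merging Strategies of RPNI that Guarantee Identification in the Limit: A Characterization for Two or More Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numai and Kobayashi generalized the RPNI algorithm so that states are processed in an arbitrary total order on strings and any eligible merge may be chosen. They proposed a sufficient condition on the order for identifying the regular languages in the limit, and conjectured that it is necessary. For every alphabet with at least two letters, we characterize all total orders that guarantee identification. For these alphabets the conjecture holds among orders with finite intervals, while among arbitrary orders the proposed condition is neither necessary nor sufficient. For one letter, we characterize the orders with finite intervals that guarantee identification, and show that the conjecture fails even among them.

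## 1 Introduction

The RPNI algorithm of Oncina and García [1] learns regular languages from positive and negative examples in Gold's model [2]. It builds the prefix tree of the positive examples and visits its states in length-lexicographic order. Each state is merged with an earlier one whenever the negative examples permit.

Numai and Kobayashi [3] replaced this order by an arbitrary total order, called a *state-merging strategy* (SMS), and asked which SMSs guarantee identification. Their main theorem states that the orders in a class $\mathcal O_{\rm R}$ do. They conjectured the converse and obtained a partial result towards it. Their proof tacitly assumes that only finitely many strings lie between any two strings.

In this paper we answer their question for alphabets with at least two letters, with no assumption on the order (Theorem 1). The answer is simplest when the order has a least element. Identification is then guaranteed exactly when only finitely many strings precede their parents in the prefix tree and every nonempty regular language has a least element.

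We also settle the conjecture. For orders with finite intervals it is true over two or more letters (Corollary 2) and false over one letter, where we give the correct condition (Theorem 2). For arbitrary orders over two or more letters, both of its directions fail.

Other work has shown that the order of merges can be relaxed in related algorithms. De la Higuera, Oncina and Vidal [4] allow data-dependent orders. García and coauthors prove convergence under freely ordered merges, subject to suitable conditions, for nondeterministic [5] and deterministic [6] automata. These results give sufficient conditions for different merging procedures. To our knowledge, [3] is the strongest earlier result on the question studied here.

We first fix notation and recall the algorithm. We then prove sufficiency by adapting the induction of [1, 3]. Most of the paper is devoted to necessity.

## 2 Preliminaries

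### 2.1 Finite Automata

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. For a language or a string $X$, let $Pr(X)$ be its set of prefixes. The *residual* of $u$ is $T_L(u)=\{v\mid uv\in L\}$. The canonical automaton $A(L)$ of a nonempty regular language has the nonempty residuals as its states.

For a finite set $S_+$, the prefix tree automaton $PT(S_+)$ has states $Pr(S_+)$, initial state $\lambda$, final states $S_+$ and transitions $v\xrightarrow{a}va$. Its quotient by a partition identifies the states of each block. A block is final if it contains a final state. The quotient may be nondeterministic, and merging blocks can only enlarge its language.

"Almost all" means all but finitely many.

### 2.2 Total Order

Let $\preceq$ be a total order on $\Sigma^*$. It has *finite intervals* if every set $\{w\mid u\preceq w\preceq v\}$ is finite.

For $w\ne\lambda$, let $w^-$ be $w$ without its last letter, and put
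$$\tau(w)=\max\nolimits_\preceq\{w,w^-\}.$$
We call $w$ an *inversion* if $w\prec w^-$. The set of inversions is denoted by $D$.

### 2.3 IIL Framework

A *sample* of $L$ is a pair of finite sets $S_+\subseteq L$ and $S_-\subseteq\Sigma^*\setminus L$. It is *$n$-full* if $S_+\cup S_-$ contains the set $\Sigma^{\le n}$ of strings of length at most $n$. A *complete presentation* lists all strings, each labelled by its membership in $L$. A learner *identifies $L$ in the limit* (IIL) if, on every complete presentation, almost all of its outputs accept exactly $L$.

## 3 Cohesive Sets

Borrowing a term from computability theory, we call $X\subseteq\Sigma^*$ *cohesive* if $X\cap R$ or $X\setminus R$ is finite for every regular $R$. Finite sets count as cohesive. A function with finitely many values, each taken on a regular set, is constant on almost all of a cohesive set.

In [3], $X$ is called *up-to-1-state infinite* if no DFA without useless states has two states that are each reached by infinitely many strings of $X$.

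**Lemma 1.** *A set is up-to-1-state infinite if and only if it is cohesive.*

*Proof.* A cohesive set clearly has the property. Conversely, let $X$ have it. The DFA counting length modulo 2 shows that almost all strings of $X$ have lengths of the same parity. Given a regular $R$, let $L$ be the union of $R$ with all strings of the other parity. Then $Pr(L)=\Sigma^*$, so almost all strings of $X$ reach one state of $A(L)$. Hence almost all are in $R$, or almost all are outside $R$. □

## 4 The Generalized RPNI

A merge is *consistent* if the resulting quotient accepts no string of $S_-$. The algorithm of [3] is the following.

**Algorithm 1.** Start with the partition of $Pr(S_+)$ into singletons, and process its strings in increasing order. At the step of $w$, call a block *old* if all its members precede $w$.

- **Rule 1.** Suppose that some old block can be merged consistently with $\{w\}$, and that the two are $a$-successors of a common block for some letter $a$. Merge $\{w\}$ with any such old block.
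- **Rule 2.** Otherwise, merge $\{w\}$ with any old block for which the merge is consistent, if there is one.

Output the final quotient of $PT(S_+)$. If $S_+=\emptyset$, output an automaton for $\emptyset$.

A *run* is an execution with any permitted choices. We call $\preceq$ *successful* if Algorithm 1 identifies every regular language in the limit, whichever run is used on each sample.

At the step of $w$, every string $v\succeq w$ of the tree is still a singleton, and all other blocks are old.

**Lemma 2.** *If Rule 1 merges $\{w\}$ with $B$, then $w\notin D$, and $B$ contains a string $v$ such that $\tau(v)\prec w$, the strings $v,w$ have the same last letter, and $v^-,w^-$ share a block.*

*Proof.* The only transition entering $\{w\}$ comes from the block of $w^-$. So some $v\in B$ has the same last letter as $w$ and has $v^-$ in that block. As $v^-\ne w^-$, that block is old. □

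The next lemma is a locking argument in the style of [7].

**Lemma 3.** *The order is successful if and only if, for every regular $L$, there is $n$ such that every run on every $n$-full sample of $L$ outputs an automaton for $L$.*

*Proof.* Every complete presentation eventually gives $n$-full samples, which proves one direction. If no $n$ works for $L$, every sample of $L$ is contained in one on which some run fails. We can then choose an increasing sequence of such samples exhausting $\Sigma^*$, and list them in turn. □

## 5 Correctness of RPNI and Characterization of SMSs

Let $\mathcal O_{\rm C}$ be the class of total orders satisfying the following conditions.

- **(C1)** $D$ is cohesive.
- **(C2)** Every string precedes only finitely many inversions.
- **(C3)** Every nonempty regular $R\subseteq\Sigma^+$ contains a string $v$ with $\tau(v)\preceq w$ for all $w\in R\setminus D$.

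**Theorem 1.** *Let $|\Sigma|\ge2$. For a total order $\preceq$ on $\Sigma^*$, the following are equivalent.*

1. *The order is successful.*
2. *For every nonempty regular $L$ there is $n$ such that every run on every $n$-full sample of $L$ outputs $A(L)$, up to isomorphism.*
3. *The order belongs to $\mathcal O_{\rm C}$.*

*The implications $3\Rightarrow2\Rightarrow1$ also hold for $|\Sigma|=1$.*

The proof is completed at the end of Section 5.3.

### 5.1 Definitions and Notation

For a target $L$ and $y_1,\dots,y_k\in L$, the sample $S_n[y_1,\dots,y_k]$ consists of $\Sigma^{\le n}$, correctly labelled, and the positive examples $y_1,\dots,y_k$.

A partition occurring in a run is *exact* if two processed strings share a block precisely when they have the same residual.

A language $V$ is *$u$-closed* if all its strings are longer than $u$ and $V\cdot T_V(u)\subseteq V$.

Let $rt(y)$ be the longest prefix of $y$ in $D\cup\{\lambda\}$. The order increases along the prefixes from $rt(y)$ to $y$.

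Let $\nu_V(y)$ be the number of prefixes of $y$ in $V$. For regular $V$, each residue of $\nu_V$ modulo a fixed number is taken on a regular set.

### 5.2 Proof of Sufficiency

**Lemma 4.** *Let $L$ be regular and $K\subseteq Pr(L)$ finite. For large $n$, on any $n$-full sample, the step of $w$ preserves exactness in each of these cases:*

1. *all processed strings have the residual of $w$;*
2. *$w\in K$ and every old block meets $K$;*
3. *$w\notin D\cup\{\lambda\}$, and some $v\in K$ with the same last letter satisfies $\tau(v)\prec w$ and $T_L(v^-)=T_L(w^-)$.*

*In case 3, $w$ joins an old block.*

*Proof.* Take $n$ so large that $K\subseteq Pr(S_+)$ and that, for any $u,v\in K$ with different residuals, there is $z$ with one of $uz,vz$ in $S_+$ and the other in $S_-$.

A quotient that identifies only strings with equal residuals accepts a subset of $L$. So $w$ can be merged consistently with the old block of its own residual, if there is one. In case 1 there is no other old block. In case 2 every other merge is inconsistent. In case 3 the strings $v^-$ and $w^-$ share a block, so Rule 1 applies. By Lemma 2 it selects the block with the residual of $w$. □

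**Lemma 5.** *Every order in $\mathcal O_{\rm C}$ satisfies statement 2 of Theorem 1.*

*Proof.* For each transition $(q,a)$ of $A(L)$, apply (C3) to $\{ya\mid T_L(y)=q\}$, and call the resulting string $v_{q,a}$. Let $K_0$ consist of $\lambda$ and all $v_{q,a}$ and $v_{q,a}^-$. Every $w\in Pr(L)\setminus(D\cup K_0)$ satisfies $\tau(v_{q,a})\prec w$ for its last transition $(q,a)$. It therefore falls under case 3 of Lemma 4 whenever $K\supseteq K_0$.

If $D\cap Pr(L)$ is finite, put $K=K_0\cup(D\cap Pr(L))$. By induction, using cases 2 and 3, the partition stays exact and every block of processed strings meets $K$.

Otherwise, by (C1), almost all strings of $D\cap Pr(L)$ have the same residual. By (C2), one of them, $x$, precedes all the exceptions and all of $K_0$. The set
$$K=K_0\cup\{w\in D\cap Pr(L)\mid x\preceq w\}$$
is finite by (C2). All strings of $Pr(L)$ up to $x$ are inversions with the residual of $x$. By case 1, those in the tree are merged into one block, which contains $x$. The preceding induction applies from then on.

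In both situations the final partition is exact. The strings of $K_0$ represent every state and transition of $A(L)$, and $K_0\cap L\subseteq S_+$ for large $n$. Hence the output is $A(L)$. □

### 5.3 Proof of Necessity

Throughout this subsection, $\preceq$ is successful. By Lemma 3, for each regular target $L$ and all large $n$, *no automaton occurring in a run on an $n$-full sample accepts a string outside $L$*. The contradictions in Lemmas 6–8 refer to this fact.

#### 5.3.1 Conditions (C1) and (C2)

The first two lemmas hold for every alphabet. The idea of the first comes from [3, Lemma 10].

**Lemma 6.** *If there is no least string, then for every regular $R$ there is $u$ such that $\{v\mid v\preceq u\}$ is contained in $R$ or disjoint from $R$.*

*Proof.* First assume $Pr(R)=\Sigma^*$, and take $R$ as the target. If the claim fails, then for every $n$ there are $x\in R$ and $y\notin R$ preceding all of $\Sigma^{\le n}$. Choose $yy'\in R$ and use $S_n[x,yy']$. The strings preceding all of $\Sigma^{\le n}$ are processed first. Merging them affects no path of length at most $n$ from the initial state, so they are all merged into one block. Then $y$ is accepted, a contradiction.

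Applied to the strings of even length, this shows that all sufficiently early strings have lengths of one parity. For general $R$, apply the first case to the union of $R$ with the strings of the other parity. □

**Lemma 7.** *Let $L$ be regular and $u\in L$. For large $n$, if $w\in L$, $|w|>n$, $u\prec w$, and $w$ precedes its $n$ longest proper prefixes, then $T_L(u)\subseteq T_L(w)$.*

*Proof.* In $S_n[w]$ the state $w$ is a leaf. It is an inversion, so Rule 1 does not apply to it. The block of $u$ is already final, so merging $w$ with it only adds a transition from $\{w^-\}$ to that block. A path from the initial state using this transition must first enter the $n$ unprocessed prefixes, so it is longer than $n$. Thus Rule 2 may choose this merge. Afterwards $wz$ is accepted whenever $uz\in S_+$.

There are only finitely many residuals. So for large $n$, if $T_L(u)\not\subseteq T_L(w)$, some such $z$ has $wz\notin L$, a contradiction. □

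From now on let $|\Sigma|\ge2$. We fix a string $u_0$ and distinct letters $c,d$. If there is a least string, let it be $u_0$, and choose $c,d$ arbitrarily. Otherwise use Lemma 6 to choose them so that all $v\preceq u_0$ end in $c$ and have lengths of the same parity. Call $v$ *low* if $v\preceq u_0$.

Choosing $g$ so that $|xg|$ has the other parity gives the following fact, which is trivial if $u_0$ is least.

> **(E)** If $|x|>|u_0|$, there is $g\in\{c,dc\}$ such that no proper extension of $x$ in $x\,Pr(gd^*)$ is low.

The next lemma is our main way of producing a wrong merge.

**Lemma 8.** *Let $V$ be regular and $u$-closed. Let $g$ be a string such that $ygd^i\in Vgd^+$ with $i\ge1$ implies $y\in V$. (This holds whenever $g$ ends in $c$.) For large $n$, no $w\in V$ satisfies all of the following:*

1. *$|w|>n$ and $u\prec w$;*
2. *$w\prec wy$ for every nonempty prefix $y$ of $gd^{n+1}$;*
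3. *$w\in D$, or no $v\in V\cap(\Sigma^{\le n}\cup Pr(w))$ has $\tau(v)\prec w$.*

*Proof.* Put $L=Vgd^+\cup Vc\cup\{uc\}$ and $z=gd^{n+1}$. The assumptions on $g$ and $V$ give, respectively,
$$yz\in L\iff y\in V,\qquad\qquad y\in V\ \Rightarrow\ T_L(u)\subseteq T_L(y).\tag{1}$$

Suppose that $w$ exists, and consider its step in a run on $S_n[wz]$. Let $A$ be the automaton just before this step. Below $w$ there is a single path of singletons, labelled $z$, on which only the last state is final. Since $A$ accepts a subset of $L$, every string reaching $\{w\}$ belongs to $V$.

Suppose that Rule 1 applies. The string $v$ of Lemma 2 lies in $\Sigma^{\le n}\cup Pr(w)$ by condition 2, and hence outside $V$ by condition 3. After the merge, $vz\notin L$ is accepted. So Rule 1 does not apply.

We show that merging $\{w\}$ with the block $B$ of $u$ is consistent. An accepting path of length at most $n$ in the merged automaton cannot enter the path labelled $z$. If it also avoids the transition that formerly entered $\{w\}$, it is an accepting path of $A$. Otherwise, cut it after each use of that transition. Its label becomes $y_0y_1\cdots y_k$, where in $A$:

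- $y_0$ leads from the initial state to $\{w\}$;
- $y_1,\dots,y_{k-1}$ each lead from $B$ to $\{w\}$;
- $y_k$ leads from $B$ to a final state.

Thus $y_0\in V$, $uy_i\in V$ for $0<i<k$, and $y_k\in T_L(u)$. Backward induction with (1) gives $y_i\cdots y_k\in T_L(u)$ for $i\ge1$, and then $y_0\cdots y_k\in L$.

So Rule 2 may choose $B$. It then makes $uz$ accepted, although $u\notin V$ and hence $uz\notin L$. □

**Lemma 9.** *Conditions (C1) and (C2) hold.*

*Proof.* First, $xd^+$ has a least element whenever $|x|>|u_0|$. Otherwise there are arbitrarily large $i$ such that $xd^i$ precedes $xd,\dots,xd^{i-1}$. This contradicts Lemma 7 for $L=xd^+\cup\{u_0,u_0c\}$ and $u=u_0$.

Suppose that $u$ precedes infinitely many inversions. We may assume $u\preceq u_0$. Let $U$ be the set of strings longer than $u$. Lemma 8 applies to each of the pairs
$$(V,g)=(U,c),\quad(U,dc),\quad(Ucd^*,\lambda).$$
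Take $n>\max(|u|,|u_0|)$ large enough for all three.

Choose an inversion $x\succ u$ with $|x|>n$, and choose $g$ by (E). By the first paragraph, $x\,Pr(gd^*)$ has a least element $w$. Either $w=x$, or $w$ precedes $w^-$ and is not low. In both cases $w\in D$ and $u\prec w$. According to the part of $g$ that remains after $w$, the string $w$ satisfies conditions 1–3 of Lemma 8 for one of the three pairs. This contradiction proves (C2).

If $D$ is infinite, (C2) shows that there is no least string and that almost all inversions precede any given string. Lemma 6 now gives (C1). □

#### 5.3.2 Condition (C3)

Suppose that $R$ violates (C3), and put
$$Z=\{y\mid y\prec\tau(v)\text{ for all }v\in R\}.$$
This set is downward closed for $\preceq$. Every string outside $Z$ is preceded by a string of $R\setminus D$, which is itself outside $Z$.

We have $u_0\in Z$. If $u_0$ is least, this follows from the previous sentence. Otherwise it holds because $v$ and $v^-$ are never both low. By (C2), almost all inversions are therefore in $Z$.

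We use three more terms.

- A nonempty string $v$ is *inner* if $\tau(v)\in Z$.
- A string is *$n$-early* if it is outside $Z$ and strictly precedes every string of $\Sigma^{\le n}\setminus Z$. It is then longer than $n$, and it is $n'$-early for all $n'\le n$.
- A regular $V\subseteq\Sigma^+$ is *critical* if it has no inner string and has an $n$-early string for every $n$.

The set $R$ is critical, and remains so when finitely many strings are deleted. For critical $V$, fix a shortest $n$-early string $w_n(V)$ in $V$. Minimality has the following consequence.

> **(M)** Let $y$ be a prefix of $w=w_n(V)$ with $y\preceq w$. No prefix $v\ne w$ of $y$ that is longer than $rt(y)$ belongs to $V$.

Indeed, such a $v\in V$ would satisfy $v=\tau(v)\notin Z$ and $v\preceq y\preceq w$, so it would be $n$-early.

**Lemma 10.** *Let $V$ be critical and $u$-closed, with $u\in Z$. For large $n$, the string $w=w_n(V)$ is not an inversion, and it has a proper prefix $v\in V\cap D$ with $|v|>n$ and $v^-\prec w$.*

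*Proof.* Choose $g$ for $w$ by (E). Only finitely many inversions are not low, so for large $n$ the order increases along $w\,Pr(gd^*)$. Conditions 1 and 2 of Lemma 8 hold, and hence condition 3 fails.

Thus $w\notin D$, and $\tau(v)\prec w$ for some $v\in V\cap(\Sigma^{\le n}\cup Pr(w))$. The string $\tau(v)$ is $n$-early, so $|v|>n$ and $v$ is a proper prefix of $w$. By the minimality of $w$ we have $\tau(v)\ne v$, that is, $v\in D$. □

**Lemma 11.** *Condition (C3) holds.*

*Proof.* We derive a contradiction from the existence of $R$ in three cases.

**(I) $D$ is finite.** Delete finitely many strings from $R$ so that the rest are longer than $u_0$ and than all inversions. Then $V=R\Sigma^*$ is $u_0$-closed and contains no inversion. Each of its strings is equal to or later than its prefixes in $R$, so $V$ is critical. This contradicts Lemma 10.

**(II) Some $u\in Z$ fails to be a prefix of $w_n(R)$ for infinitely many $n$.** The set $V=R\setminus(u\Sigma^*\cup\Sigma^{\le|u|})$ is critical, and all its subsets are $u$-closed. Let $w=w_n(V)$ with $n$ large. Lemma 10 shows that $rt(w)$ is an inversion longer than $n$ and different from $w$. By (M),
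$$\nu_V(w)=\nu_V(rt(w))+1.$$
By (C1), $\nu_V$ has the same parity on almost all inversions. The strings of $V$ on which it has the other parity therefore form a critical $u$-closed set with only finitely many inversions. This contradicts Lemma 10.

**(III) $D$ is infinite, and each $u\in Z$ is a prefix of almost all $w_n(R)$.** Then $Z$ is an infinite set of prefixes of a single infinite word $\alpha$.

**(Claim III-i)** *No critical set is $u$-closed with $u\in Z$.*

*Proof of Claim III-i.* Given such a set $V$, take $v$ from Lemma 10. Almost all inversions are prefixes of $\alpha$, so the lengths of both $v$ and $rt(v^-)$ tend to infinity with $n$. Applying (M) to $v^-$ gives $\nu_V(v)=\nu_V(rt(v^-))+1$. So $\nu_V$ takes both parities on arbitrarily long inversions, contrary to (C1). [*End of Claim III-i*]

It remains to construct such a set. A *long* inversion will mean one whose length exceeds a threshold, which we raise finitely many times. We may assume that long inversions $x$ lie in $Z$ and, by (C1), that they all give the same set $R'=T_R(x)\setminus\{\lambda\}$.

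A *segment at* an inversion $x$ is a string $\sigma$ with $x\,Pr(\sigma)\subseteq Z$. Since $R$ has no inner string, no segment at a long inversion lies in $R'\Sigma^*$.

Write $w_n(R)=x_ns_n$ with $x_n=rt(w_n(R))$. Then $|x_n|\to\infty$, and for large $n$ we have $x_n\in Z$ and $s_n\in R'$. We use two facts.

> **(F1)** An inner string $v$ that properly extends a long inversion $u$ has the form $x\sigma$, where $x$ is an inversion extending $u$ and $\sigma$ is a nonempty segment at $x$.
>
> **(F2)** A regular $V\subseteq\Sigma^+$ without inner strings is critical if, for infinitely many $n$, it contains $x_ns$ for some nonempty prefix $s$ of $s_n$.

For (F1), take $x=rt(v^-)$. For (F2), note that $x_ns=\tau(x_ns)\notin Z$ and $x_ns\preceq w_n(R)$, so $x_ns$ is $n$-early.

**(III-a) Only finitely many prefixes of $\alpha$ lie in $R$.** Delete them, and the strings of length at most $|u_0|$, from $R$. Then $R\Sigma^*$ is disjoint from $Z$. It is therefore critical, and it is $u_0$-closed.

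**(III-b) The segments have bounded length.** Let $Y$ be the set of strings that are segments at infinitely many inversions. It is finite, prefix-closed and disjoint from $R'$. We may assume that it contains all segments at long inversions. For infinitely many $n$, the shortest prefix of $s_n$ outside $Y$ is the same string $s$.

Define transitions on $Y$ by $y\cdot b=yb$ whenever $yb\in Y$, and let the last letter of $s$ send $s^-$ to $\lambda$. Each letter acts as a partial injection. As in M. Hall's construction [8], extend each of these to a permutation of $Y$. By (C1), we may assume that all long inversions induce the same permutation. Fix a long inversion $u$. If $ut$ is an inversion, then $t$ acts as the identity.

The regular set
$$V=\{uy\mid y\ne\lambda,\ \lambda\cdot y=\lambda\}$$
is $u$-closed and contains $x_ns$ for large $n$. By (F1), an inner string properly extending $u$ has the form $ut\sigma$ with $\lambda\cdot t\sigma=\sigma\ne\lambda$. So $V$ has no inner string, and it is critical by (F2).

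**(III-c) Neither (III-a) nor (III-b) holds.** Each inversion has only finitely many segments, because $\alpha$ has infinitely many prefixes in $R$. Hence segments at long inversions have unbounded length, whatever the threshold.

**(Claim III-ii)** *There is a regular set $I=\Sigma^*I\Sigma^*$ such that no segment at a long inversion belongs to $I$, while every tail of $\alpha$ has a factor in $I$.*

*Proof of Claim III-ii.* Let $h$ be a morphism onto a finite monoid $M$ recognizing $R'\Sigma^*$. Let $H$ consist of the values of $h$ taken by segments at infinitely many inversions. We may assume that all segments at long inversions have values in $H$. Put
$$I=\{y\mid Mh(y)M\cap H=\emptyset\}.$$
Only the assertion about tails needs proof.

Choose $\mu\in H$ with $M\mu M$ minimal under inclusion. At an arbitrarily long inversion $x$, choose a segment $\sigma$ with $h(\sigma)=\mu$. Extend $x\sigma$ properly to a prefix $x\sigma y\in R$ of $\alpha$.

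Suppose that $\sigma y\notin I$. Minimality gives $M\mu h(y)M=M\mu M$, and we apply the standard stability argument for finite monoids. Write $\mu=\beta\mu h(y)\gamma$ with $\beta,\gamma\in M$. Iterating gives $\mu=\beta^k\mu(h(y)\gamma)^k$. Choosing $k\ge1$ with $(h(y)\gamma)^k$ idempotent, we obtain $\mu=\mu(h(y)\gamma)^k$. So $h(\sigma)=h(\sigma yy')$ for some $y'$. This is impossible, since $\sigma yy'\in R'\Sigma^*$ and $\sigma\notin R'\Sigma^*$. [*End of Claim III-ii*]

A *marker* is a string of $I$ with no proper factor in $I$. Markers are nonempty and form a regular set. Their occurrences in a word are never nested, so they are ordered in the same way by their starts and by their ends.

At most $N=|M|$ occurrences cross any given cut between two letters. To see this, let $y_1z_1$ and $y_2z_2$ be two of them, split at the cut, with $|y_1|>|y_2|$. Then $z_1$ is a proper prefix of $z_2$. If $h(y_1)=h(y_2)$, the proper factor $y_2z_1$ of $y_2z_2$ would be in $I$.

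In particular, if $\sigma$ is a segment at a long inversion $x$, at most $N$ markers of $x\sigma$ end after $x$. By (C1), we may assume that the number of markers in a long inversion has a fixed residue $e$ modulo $N+2$. Let $R_1$ be the union of $R$ with the strings whose number of markers is congruent to $e+N+1$. This set is regular, and (F1) gives:

> **(F3)** No inner string properly extending a long inversion lies in $R_1$.

For large $n$, let $y_n$ be the shortest prefix of $w_n(R)$ that properly extends $x_n$ and lies in $R_1$. At most $N+1$ markers of $y_n$ end after $x_n$.

A *link* is a string that begins and ends with a marker and contains between $2$ and $N+2$ occurrences of markers. At most $N+1$ links end at any one marker. Put
$$m=(2N+1)(N+1)+1,$$
and let $\Lambda_\rho$ be the regular set of links of length congruent to $\rho$ modulo $m$. There are two possibilities.

*First, suppose that some $\Lambda_\rho$ has only finitely many occurrences in $\alpha$.* For infinitely many $n$, the suffix of $y_n$ beginning with its last marker has the same length $\delta$ modulo $m$.

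Choose a long inversion $x$ that contains all occurrences of $\Lambda_\rho$ in $\alpha$ and has a segment $\sigma$ of length at least $(N+1)m$. Any marker of $\alpha$ starting inside this segment crosses its right end, so there are at most $N$ of them. Hence $x\,Pr(\sigma)\subseteq Z$ contains $m$ strings of consecutive lengths after which the first complete marker of $\alpha$ is the same occurrence. Choose $u$ among them so that the string $f$ leading from $u$ to the end of this marker has $|f|\equiv\rho-\delta\pmod m$.

Let $W$ consist of the strings $y\in f\Sigma^*$ such that $uy\in R_1$ and the suffix of $y$ beginning with its last marker has length congruent to $\delta$. The set $V=uW^+$ is regular and $u$-closed, and it contains $y_n$ for infinitely many $n$.

In a product of two strings of $W$, consider the factor that begins with the last marker of the first string and ends with the first marker of the second. Every other marker in this factor crosses the junction. So the factor is a link, and its length is congruent to $\delta+|f|\equiv\rho$. Consequently every prefix of $\alpha$ in $V$ lies in $uW\subseteq R_1$. By (F3), $V$ has no inner string, and by (F2) it is critical.

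*Secondly, suppose that every $\Lambda_\rho$ occurs infinitely often in $\alpha$.* Let $h_1$ be a morphism to a finite monoid recognizing $R_1$. If $y$ has a factor in $\Lambda_\rho$, write $y=y'y''$, where $y''$ is the shortest suffix having such a factor. Put
$$p_\rho(y)=h_1(y'),\qquad q_\rho(y)=h_1(y'').$$
Both functions take each value on a regular set. By (C1), we may assume that every $p_\rho$ is defined and constant on the long inversions. On an infinite set of indices $n$, each $q_\rho(y_n)$ has a constant value $\bar q_\rho$.

Fix a long inversion $u$, and put
$$V=\{uy\mid q_\rho(y)\text{ is defined and equals }\bar q_\rho\text{ for every }\rho\}.$$
Once defined, $q_\rho$ is unchanged by adding letters on the left. So the regular set $V$ is $u$-closed and contains $y_n$ for infinitely many $n$. Fix one such $n$ with $x_n$ long.

Suppose that $v\in V$ is inner, and write $v=x\sigma$ as in (F1). In total, at most $2N+1$ markers end after $x$ in $v$ or after $x_n$ in $y_n$. So fewer than $m$ links end there, and for some $\rho$ none of them is in $\Lambda_\rho$. For this $\rho$,
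$$p_\rho(v)=p_\rho(x)=p_\rho(x_n)=p_\rho(y_n),\qquad q_\rho(v)=\bar q_\rho=q_\rho(y_n).$$
Thus $h_1(v)=h_1(y_n)$, so $v\in R_1$, contrary to (F3). By (F2), $V$ is critical.

Each of (III-a), (III-b) and (III-c) therefore contradicts Claim III-i. □

*Proof of Theorem 1.* Lemma 5 gives $3\Rightarrow2$ and Lemma 3 gives $2\Rightarrow1$, for every alphabet. Lemmas 9 and 11 give $1\Rightarrow3$ when $|\Sigma|\ge2$. □

### 5.4 Consequences and the Conjecture

**Corollary 1.** *Let $|\Sigma|\ge2$. An order with a least element is successful if and only if $D$ is finite and every nonempty regular language has a least element. In particular, a well-order is successful if and only if $D$ is finite.*

*Proof.* When there is a least element, (C1) and (C2) together say that $D$ is finite. In that case $R\setminus(D\cup\{\lambda\})$ is regular whenever $R$ is, and $\tau$ is the identity on it. So (C3) is equivalent to the existence of least elements. □

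Corollary 1 remains true if the algorithm always chooses the eligible block with the earliest member. Indeed, when $u_0$ is least, Lemma 11 needs only case (I). The necessity proof then uses Lemmas 7 and 8 only with $u=u_0$, and the only choice it prescribes is the block of $u_0$.

By Lemma 1, the class $\mathcal O_{\rm R}$ of [3] consists of the orders for which $\{v\mid v\preceq\lambda\}$ is cohesive and some string $w_b$ satisfies $w\prec w_b$ for all $w\in D$. The conjecture in [3, Section 6.2] is that these are exactly the successful orders.

**Corollary 2.** *Let $|\Sigma|\ge2$. An order with finite intervals is successful if and only if it belongs to $\mathcal O_{\rm R}$. For arbitrary total orders, both implications fail.*

*Proof.* Assume finite intervals, and put $X=\{v\mid v\preceq\lambda\}$.

For an order in $\mathcal O_{\rm R}$, the bound $w_b$ gives (C2). It also shows that $D\setminus X$ is finite, which gives (C1). Almost all strings of $X$ have lengths of the same parity, so only finitely many $v$ have $\tau(v)\preceq\lambda$. Hence every nonempty subset of $\tau(\Sigma^+)$ has a least element, which gives (C3).

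Conversely, (C3) for $\Sigma^+$ shows that $X\setminus D$ is finite. So $X$ is cohesive by (C1). Its complement is then infinite, so there is no greatest string, and (C2) provides $w_b$.

For arbitrary orders, consider first the lexicographic order with letters $a\prec b$. It has $X=\{\lambda\}$ and $D=\emptyset$, so it is in $\mathcal O_{\rm R}$. It is not successful, since $a^*b$ has no least element.

Next, take the length-lexicographic order and move $\lambda$ to the end. This is a well-order with $D=\Sigma$, so it is successful. It is not in $\mathcal O_{\rm R}$, since $X=\Sigma^*$. □

The lexicographic example shows that the theorem of [3] needs a restriction on the order. Its proof relies on finite intervals when it asks a finite sample to cover a whole interval.

Over one letter the answer is different.

**Theorem 2.** *Let $\Sigma=\{a\}$. An order with finite intervals is successful if and only if $\{v\mid v\preceq\lambda\}$ is cohesive and there is $k$ such that every $w\succ\lambda$ has a prefix $v\prec w$ with $|w|-|v|\le k$.*

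*Proof.* Let the order be successful. Cohesiveness follows from Lemma 6 and the finiteness of intervals. Suppose that no $k$ exists. Then for arbitrarily large $n$, some $w\succ\lambda$ with $|w|>n$ precedes its $n$ longest proper prefixes. We may assume that these strings have lengths of one parity. Let $L$ consist of $\lambda$, $a$ and all strings of that parity. Then $a\in T_L(\lambda)\setminus T_L(w)$, contrary to Lemma 7.

For the converse, a finite target is handled by case 2 of Lemma 4 with $K=Pr(L)$. So let $L$ be infinite, and let $A(L)$ have $N$ states.

Choose a finite interval $K$ that contains $\lambda$ and represents every residual, and such that all strings up to its least element have the same residual. For large $n$, cases 1 and 2 of Lemma 4 show that the partition is exact once $K$ has been processed.

Call a string *short* if its length is at most $\max_{r\in K}|r|+k+N$. For large $n$, every consistent quotient has two properties, since each is enforced by finitely many examples:

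- a short accepted string is in $L$;
- if a short string $z$ reaches the block of $r\in K$, then $T_L(r)\subseteq T_L(z)$.

We show by induction that each later string joins an old block, so that all old blocks meet $K$. Label each $v\in Pr(S_+)$ as follows. Write $v=ya^j$, where $y$ is its longest processed prefix, take $r\in K$ in the block of $y$, and put $\ell(v)=T_L(ra^j)$. Labels are constant on blocks, and $\ell(\lambda)=L$. We maintain
$$a\,\ell(va)\subseteq\ell(v)\quad(va\in Pr(S_+)),\qquad\lambda\in\ell(v)\quad(v\in S_+).\tag{2}$$
This holds just after $K$ is processed, and it implies that only strings of $L$ are accepted.

Let $w$ be the next string, and let $Q=\ell(w)=T_L(ra^j)$. By hypothesis $j\le k$. Merging $w$ with the old block labelled $Q$ changes no label, so it is consistent. Hence the run merges $w$ with some old block, labelled $Q'=T_L(r')$ with $r'\in K$. The short string $ra^j$ now reaches that block, so $Q'\subseteq Q$.

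To preserve (2), it remains to check two things:

- $a^i\ell(wa^i)\subseteq Q'$ for the shortest processed proper extension $wa^i$ of $w$, if there is one;
- $a^i\in Q'$ whenever $wa^i\in S_+$.

For $i<N$, both follow because $r'a^i$ is short. For $i\ge N$, the residuals $T_{Q'}(a^i)\subseteq T_Q(a^i)$ lie on the cycle of $A(L)$. They are shifts of one periodic set, so the inclusion is an equality. Both assertions then follow from (2) before the merge.

Thus the output accepts a subset of $L$. For the reverse inclusion, enlarge $K$ at the outset so that it contains $y$ and $ya$ for some representative $y$ of each residual. The output then contains all transitions and final states of $A(L)$. □

For example, the order
$$\lambda\prec a^2\prec a\prec a^4\prec a^3\prec\cdots$$
is successful, with $k=2$. Its inversions have no upper bound, so it is not in $\mathcal O_{\rm R}$.

## 6 Conclusions

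For alphabets with at least two letters, (C1)–(C3) characterize the SMSs for which Algorithm 1 identifies all regular languages under all permitted choices. For these alphabets, an SMS that guarantees convergence to every regular target also guarantees convergence to its canonical automaton.

### 6.1 Nature of the Conditions

Condition (C3) provides each transition of the target with a fixed example that is processed early enough for Rule 1 to copy it. Rule 1 never applies to an inversion. Conditions (C1) and (C2) ensure that almost all inversions are processed at the very beginning, where they can safely be merged with one another.

### 6.2 Future Works

Three cases are left open:

- one-letter orders with infinite intervals;
- fixed rules for choosing among eligible blocks, when there is no least string;
- the variant of RPNI that determinizes after each merge, a question also raised in [3].
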